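# Robust counterparts that are exact up to one item for stochastic and distributionally robust chance-constrained knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the chance-constrained binary knapsack problem with independent bounded weights. The distribution of each weight is arbitrary, and it may be known only to lie in an ambiguity set. For normal weights, a chance constraint with confidence level $\rho$ is a robust constraint over an ellipsoid of radius $\Phi^{-1}(\rho)$. We prove that this equivalence extends to all independent bounded weights, up to the range of a single item, when each quadratic term of the ellipsoid is replaced by the Cramér function of the item. The error does not depend on the number of items, their distributions, or the confidence level. Its coefficient one is sharp, and no uncertainty set can guarantee a coefficient below $1/2$.

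The proof rests on a new two-sided normal bound, which extends the Zubkov–Serov inequality from the binomial distribution to every sum of independent bounded random variables. As a consequence, $O(\Phi^{-1}(\rho)\sqrt n+1)$ ordinary knapsack problems yield an upper bound and a solution that satisfies the chance constraint without violation. For weights in $[0,c]$ and a capacity $b\ge(4+\Phi^{-1}(\rho)^2)c$, the relative gap is at most $16c/b$.

**Keywords:** Chance-constrained binary knapsack problem · Distributionally robust optimization · Bernstein approximation · Hoeffding's inequality · Value-at-risk

## 1 Introduction

In the binary knapsack problem (BKP), each item $j\in N:=\{1,\dots,n\}$ has a profit $p_j\ge0$ and a weight $a_j$, and the most profitable subset of total weight at most $b$ is sought. When the weights are random, the capacity is usually required to hold with probability at least $\rho\in[1/2,1)$. If the distribution $P$ of the weights is only known to belong to a set $\mathcal D$, this gives

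$$
\textbf{(DCKP)}\qquad \max\Big\{p'x \ \Big|\ \inf_{P\in\mathcal D}P\{a'x\le b\}\ge\rho,\ \ x\in\{0,1\}^n\Big\}.
$$

The stochastic problem is the case in which $\mathcal D$ has one element.

For independent normal weights, the constraint is a second-order cone (SOC) constraint with safety factor $\Omega:=\Phi^{-1}(\rho)$, where $\Phi$ is the standard normal distribution function. Goyal and Ravi [11] gave an approximation scheme for this case. Han et al. [12] and Ryu and Park [23] wrote the constraint as a robust constraint over an ellipsoid and reduced it to ordinary BKPs, in the manner of Bertsimas and Sim [6]. For other distributions the constraint is much less tractable. Kleinberg et al. [16] showed that evaluating it is #P-hard even for two-point weights.

The usual remedy is a safe approximation. Calafiore and El Ghaoui [7] derived SOC constraints from the inequalities of Cantelli and Hoeffding. Nemirovski and Shapiro [20] developed the Bernstein approximation, which is based on the Chernoff bound and is also known through effective bandwidths [15] and entropic value-at-risk [1]. For independent weights, these approximations can waste an amount of capacity of order $\sqrt n$ item ranges. Uncertainty sets based on the central limit theorem, such as those of Bertsimas et al. [5], use the smaller factor $\Omega$, but depend on the accuracy of the normal approximation.

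This waste comes from the factor that is missing in the Chernoff bound. Talagrand [24] and Fan et al. [10] recovered that factor in a range of deviations, up to correction terms of Berry–Esseen type. Bentkus [4] and Pinelis [21] proved binomial and normal tail bounds with constant multipliers greater than one. Mason and Zhou [19] surveyed quantile couplings, and Austern and Mackey [3] gave asymptotically efficient bounds for identically distributed summands. A sharper statement is known for special families. Completing work of Alfers and Dinges [2], Zubkov and Serov [25] showed that $\Phi$, evaluated at the signed square root of twice the Chernoff exponent, lies between two consecutive values of the binomial distribution function. Harremoës [13] treated several other exponential families. For general sums, this expression is the leading term of the saddlepoint approximation [18].

We prove that it satisfies such an inequality for all independent bounded summands. Let $S$ be a sum of independent variables, each confined to an interval of length $c$, and let $w(t)$ be the signed root just described. Then

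$$
P\{S<t-c\}\ \le\ \Phi(w(t))\ \le\ P\{S\le t+c\}\qquad\text{for every }t.
$$

It follows that the Bernstein approximation becomes exact, up to one item range, when its parameter $\ln(1/(1-\rho))$ is replaced by $\Omega^2/2$. We know of no earlier convex approximation for general independent bounded weights whose error is bounded independently of $n$ and $\rho$.

Section 2 defines the uncertainty set, and Section 3 proves the inequality. Section 4 derives the robust reformulation, its SOC consequences and its sharpness. Section 5 reduces (DCKP) to ordinary BKPs, and Section 6 concludes.

## 2 Chance constraints and the uncertainty set

Let $\mathcal P_j$ be a nonempty set of distributions on an interval $[\underline a_j,\bar a_j]$, whose length $c_j$ is called the range of item $j$. The set $\mathcal D$ consists of all products $P=P_1\otimes\dots\otimes P_n$ with $P_j\in\mathcal P_j$. For $x\in\mathbb R^n$, define

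$$
Q_P(x):=\min\{t\mid P\{a'x\le t\}\ge\rho\},\qquad Q(x):=\sup_{P\in\mathcal D}Q_P(x).
$$

The chance constraint of (DCKP) is equivalent to $Q(x)\le b$.

For a random variable $S$ with mean $\mu$ and an everywhere finite moment generating function, let

$$
\Lambda(s):=\ln E e^{sS},\qquad I(t):=\sup_{s\in\mathbb R}\{st-\Lambda(s)\},\qquad w(t):=\operatorname{sgn}(t-\mu)\sqrt{2I(t)}.
$$

The Cramér function $I$ is convex, has compact sublevel sets, and vanishes only at $\mu$. The value $w(t)$ may be infinite, and we set $\Phi(-\infty)=0$ and $\Phi(\infty)=1$.

Let $I_{P_j}$ be the Cramér function of $a_j$ under $P_j$. We use the uncertainty sets

$$
\mathcal U_P:=\Big\{\xi\ \Big|\ \sum_{j\in N}I_{P_j}(\xi_j)\le\frac{\Omega^2}{2}\Big\},\qquad \mathcal U:=\bigcup_{P\in\mathcal D}\mathcal U_P,
$$

with support functions $R_P(x):=\max_{\xi\in\mathcal U_P}\xi'x$ and $R(x):=\sup_{P}R_P(x)$. For a normal weight with mean $\hat a_j$ and variance $\sigma_j^2$, we have $I_{P_j}(\xi_j)=(\xi_j-\hat a_j)^2/2\sigma_j^2$. In that case $\mathcal U_P$ is the ellipsoid of [12, 23].

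The following representation is standard.

**Lemma 1.** *Let $\Lambda$ and $I$ belong to $S=a'x$ under $P$. Then*

$$
R_P(x)=\max\{t\mid I(t)\le\Omega^2/2\}=\inf_{\alpha>0}\{\alpha\Lambda(1/\alpha)+\alpha\Omega^2/2\}. \tag{1}
$$

*Proof.* By independence, $\Lambda(s)=\sum_j\ln E e^{sx_ja_j}$. The conjugate of a finite convex function composed with a linear map [22, Theorem 16.3] gives $I(t)=\min\{\sum_jI_{P_j}(\xi_j)\mid\xi'x=t\}$. This proves the first equality.

For $t\ge\mu$, we have $I(t)\le\Omega^2/2$ if and only if $t\le(\Lambda(s)+\Omega^2/2)/s$ for all $s>0$. The infimum of the right-hand side is at least $\mu$ by Jensen's inequality. Setting $\alpha=1/s$ proves the second equality. ∎

## 3 A two-sided normal bound for sums of independent weights

We need two facts about a single random variable $X$ with values in $[\ell,\ell+c]$. Let $v$ be its variance, and let

$$
\gamma:=EX-\ell,\qquad\beta:=\ell+c-EX .
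$$

Both numbers are nonnegative and $\beta+\gamma=c$.

**Lemma 2.** *Let $\tilde X:=X-EX$ and $A:=\{\tilde X\ge z\}$, where $z\in\mathbb R$. Then*

$$
E[\tilde X(\tilde X-z)1_A]-vP(A)\ \ge\ -\gamma\,E[\tilde X1_A].
$$

*Proof.* The variable $Z:=(\tilde X+\gamma)(\tilde X-z)$ is nonnegative on $A$ and nonpositive on its complement $A^c$. Hence

$$
\operatorname{Cov}(Z,1_A)=P(A^c)E[Z1_A]-P(A)E[Z1_{A^c}]\ge0.
$$

Since $Z=\tilde X(\tilde X-z)+\gamma\tilde X-\gamma z$ and $E[\tilde X(\tilde X-z)]=v$, this is the claim. ∎

**Lemma 3.** *Let $\Lambda$ belong to $X$, and let $d(s):=\Lambda'(s)-EX$. Then $\Lambda''(s)\le v+\beta d(s)$ for $s\ge0$, and $\Lambda''(s)\ge v+\beta d(s)$ for $s\le0$.*

*Proof.* We may assume that $X$ is not constant. Let $Y:=\ell+c-X\ge0$. Under the distribution tilted by $e^{sX}$, the variable $Y$ has mean $\beta-d(s)>0$ and variance $\Lambda''(s)$. Therefore

$$
\frac{E[Y^2e^{-sY}]}{E[Ye^{-sY}]}=\frac{\Lambda''(s)}{\beta-d(s)}+\beta-d(s).
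$$

The derivative of the left-hand side is nonpositive by the Cauchy–Schwarz inequality. For $s\ge0$ we have $d(s)\ge0$, and comparison with $s=0$ gives

$$
\Lambda''(s)\ \le\ \frac{\beta}{\beta-d(s)}\Lambda''(s)\ \le\ v+\beta d(s).
$$

For $s\le0$ we have $d(s)\le0$, and both inequalities are reversed. ∎

We can now prove the main inequality. Zubkov and Serov [25] differentiate with respect to the binomial parameter and use an explicit formula for the derivative. No such formula exists for general sums. Instead, we take a worst counterexample and tilt each of its summands separately. The use of covariances with single summands was suggested by Ling's proof of Samuels' conjecture [17].

**Theorem 1.** *Let $X_1,\dots,X_n$ be independent with $X_j\in[\ell_j,\ell_j+c]$, and let $w$ belong to $S:=\sum_jX_j$. Then, for every $t\in\mathbb R$,*

$$
P\{S<t-c\}\ \le\ \Phi(w(t))\ \le\ P\{S\le t+c\}. \tag{2}
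$$

*Proof.* The left inequality is the right one applied to $-S$ and $-t$, so we prove the right one. Assume first that each $X_j$ takes values in a finite set $A_j\subseteq[\ell_j,\ell_j+c]$. Fix $t$ and $y>t+c$, and put

$$
G:=P\{S\ge y\},\qquad H:=1-\Phi(w(t)).
$$

It suffices to prove $G\le H$ and let $y\downarrow t+c$. Suppose that $G>H$.

*Step 1: choice of a worst counterexample.* The product distributions on $A_1\times\dots\times A_n$ form a compact set, on which $G$ is continuous. As a supremum of continuous functions, $I(t)$ is lower semicontinuous in $P$. We also have the standard formula [8, Section 2.1]

$$
I(t)=\inf\Big\{\sum_\omega \nu(\omega)\ln\frac{\nu(\omega)}{P(\omega)}\ \Big|\ \nu\text{ is a distribution with }E_\nu S=t\Big\}.
$$

For fixed $\nu$, the sum is a continuous function of $P$ with values in $[0,\infty]$. Thus $I(t)$ is also upper semicontinuous. Since $I(t)=0$ when $ES=t$, the function $H$ is continuous.

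From now on, $P$ maximizes $G-H$, and the maximum is positive. Let $\underline s$ and $\bar s$ be the extreme values of $S$ under $P$. From $G>0$ we get $t<\bar s$, and from $H<1$ we get $t\ge\underline s$. If $t=\underline s$, then $w(t)<0$ and

$$
\Phi(w(t))\le e^{-I(t)}=P\{S=t\},
$$

which gives $H\ge G$. Hence $\underline s<t<\bar s$.

*Step 2: tilting.* For $\eta\in\mathbb R^n$, let $P_\eta$ be the product distribution whose density with respect to $P$ is proportional to $\exp(\sum_j\eta_jX_j)$. All quantities below refer to $P_\eta$ and are functions of $\eta$. We write $\Lambda_j,v_j,\beta_j,\gamma_j$ for the quantities of $X_j$, and $\Lambda,\mu,v$ for those of $S$. We abbreviate $w(t)$ to $w$.

Tilting preserves the support, so $\Lambda'(u)=t$ has a unique solution $u$. It is smooth in $\eta$ by the implicit function theorem. The identity

$$
w=u\Big(2\int_0^1 s\Lambda''(su)\,ds\Big)^{1/2}
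$$

shows that $w$ and $H$ are smooth, also where $u=0$. Let $\partial_j:=\partial/\partial\eta_j$ and $\partial:=\sum_j\partial_j$, and define

$$
LF:=\partial^2F-\sum_{j\in N}(y-\mu-\gamma_j)\,\partial_jF .
$$

The function $G-H$ is maximal at $\eta=0$. Its first derivatives vanish there and $\partial^2(G-H)\le0$. Consequently

$$
LG\le LH\quad\text{at }\eta=0. \tag{3}
$$

*Step 3: $LG\ge0$.* Let $A:=\{S\ge y\}$ and $\tilde X_j:=X_j-EX_j$. Differentiation gives

$$
\partial_jG=E[\tilde X_j1_A],\qquad \partial^2G=E[((S-\mu)^2-v)1_A].
$$

Since $(S-\mu)^2=\sum_j\tilde X_j(S-y)+(y-\mu)\sum_j\tilde X_j$, we obtain

$$
LG=\sum_{j\in N}\Big(E[\tilde X_j(S-y)1_A]-v_jP_\eta(A)+\gamma_jE[\tilde X_j1_A]\Big).
$$

Given all variables other than $X_j$, we have $S-y=\tilde X_j-z$ for a constant $z$. By Lemma 2, every term of the sum is nonnegative.

*Step 4: $LH<0$.* Let $d_j:=\Lambda_j'(u)-EX_j$ and $d:=\sum_jd_j=t-\mu$. The envelope theorem gives $\partial_jI(t)=-d_j$, and we also have $\partial d=-v$. Suppose that $u\ne0$. Then $u$, $d$ and $w$ have the same sign, and $\partial_jw=-d_j/w$. With $\varphi:=\Phi'$, it follows that

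$$
\partial_jH=\frac{\varphi(w)}{w}d_j,\qquad \partial^2H=\frac{\varphi(w)}{w}\Big(d^2+\frac{d^2}{w^2}-v\Big).
$$

Because $\beta_j+\gamma_j=c$, we have $y-\mu-\gamma_j=d+\beta_j+(y-t-c)$. Therefore

$$
LH=\frac{\varphi(w)}{w}\Big(\frac{d^2}{w^2}-v-\sum_{j\in N}\beta_jd_j\Big)-(y-t-c)\,\partial H. \tag{4}
$$

Now $I(\mu)=I'(\mu)=0$ and $I''(\Lambda'(s))=1/\Lambda''(s)$. By Taylor's theorem, there is an $s$ between $0$ and $u$ such that

$$
\frac{d^2}{w^2}=\Lambda''(s)=\sum_{j\in N}\Lambda_j''(s).
$$

If $u>0$, Lemma 3 and the monotonicity of $\Lambda_j'$ give $\Lambda_j''(s)\le v_j+\beta_jd_j$. If $u<0$, they give the reverse inequality. In both cases the first term of (4) is nonpositive. Thus

$$
LH\le-(y-t-c)\,\partial H,\qquad \partial H=\varphi(w)\sqrt{\Lambda''(s)}>0.
$$

Adding $\theta$ to every $\eta_j$ changes $u$ to $u-\theta$. Hence the first inequality extends by continuity to points with $u=0$, where $\partial H=\varphi(0)\sqrt v>0$. We conclude that $LH<0$ everywhere.

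Steps 3 and 4 contradict (3). This proves the theorem for finite supports.

*Step 5: general supports.* Round each $X_j$ down to a finite grid containing $\ell_j$, so that the rounded sum $S'$ satisfies $S'\le S\le S'+\varepsilon$. We can write $w=\sqrt{2I^+}-\sqrt{2I^-}$, where $I^{\pm}(t):=\sup_{\pm s\ge0}\{st-\Lambda(s)\}$. Increasing the random variable decreases $I^+$ and increases $I^-$. Hence

$$
\Phi(w_S(t))\le\Phi(w_{S'}(t))\le P\{S'\le t+c\}\le P\{S\le t+c+\varepsilon\}.
$$

Letting $\varepsilon\downarrow0$ completes the proof. ∎

**Remark 1.** Inequality (2) remains valid, with the same $c$, when an independent nondegenerate normal variable is added to $S$. For $c>0$, replace that variable by a sum of $k$ independent identically distributed symmetric two-point variables with the same total mean and variance. Their ranges are at most $c$ for large $k$. The concave functions $st-\Lambda(s)$ converge pointwise to a function that tends to $-\infty$ in both directions, so their maxima converge. The probabilities converge because the limit distribution is continuous. The case $c=0$ follows by letting $c\downarrow0$.

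## 4 Approximations of the chance constraint via robust optimization

Let $c(x):=\max_jc_j|x_j|$. For binary $x$, this is the largest range of a selected item.

**Theorem 2.** *For all sets $\mathcal P_1,\dots,\mathcal P_n$, every $\rho\in[1/2,1)$ and every $x\in\mathbb R^n$,*

$$
|Q(x)-R(x)|\le c(x).
$$

*Thus the convex constraint $R(x)+c(x)\le b$ implies the chance constraint, and the chance constraint implies $R(x)-c(x)\le b$.*

*Proof.* Fix $P\in\mathcal D$ and apply Theorem 1 to $X_j=a_jx_j$ with $c=c(x)$. If $t>R_P(x)$, then $w(t)>\Omega$ by Lemma 1. Hence $P\{a'x\le t+c\}>\rho$ and $Q_P(x)\le t+c$.

If $t<R_P(x)$, then $w(t)<\Omega$. For $t<\mu$ this holds because $w(t)<0$, and for $t\ge\mu$ it follows from the convexity of $I$. Hence $P\{a'x<t-c\}<\rho$ and $Q_P(x)\ge t-c$.

Let $t\to R_P(x)$ in both cases and take the supremum over $P$. ∎

By Remark 1, independent normal components of the weights do not count toward the ranges. The exact reformulation for normal weights is therefore the case $c(x)=0$. The theorem also covers correlated weights $a=F\zeta$ with independent bounded factors $\zeta$, by applying it to $\zeta'(F'x)$.

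The next corollary bounds the required capacity by SOC expressions.

**Corollary 1.** *Let $\mu$ and $\sigma^2$ be the mean and variance of $a'x$ under $P\in\mathcal D$. Then*

$$
Q_P(x)\le\mu+\frac{\Omega}{2}\sqrt{\sum_{j\in N}c_j^2x_j^2}+c(x), \tag{5}
$$

$$
-\Big(1+\frac{\Omega^2}{4}\Big)c(x)\ \le\ Q_P(x)-\mu-\Omega\sigma\ \le\ \Big(1+\frac{\Omega^2}{6}\Big)c(x). \tag{6}
$$

*Proof.* Hoeffding's lemma [14] states that $\Lambda(s)\le\mu s+s^2\sum_jc_j^2x_j^2/8$. Inserting this in (1) gives

$$
R_P(x)\le\mu+\frac{\Omega}{2}\sqrt{\sum_{j\in N}c_j^2x_j^2}. \tag{7}
$$

For the second statement we may assume $c:=c(x)>0$. Under any tilt, the third central moment of a summand is at most $c$ times its variance in absolute value. Hence $|\Lambda'''|\le c\Lambda''$, and $\sigma^2e^{-cs}\le\Lambda''(s)\le\sigma^2e^{cs}$ for $s\ge0$. We integrate twice and use

$$
e^{-z}-1+z\ge\frac{z^2}{2+z}\quad(z\ge0),\qquad e^z-1-z\le\frac{z^2}{2(1-z/3)}\quad(0\le z<3).
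$$

This yields

$$
\frac{\sigma^2}{2(\alpha+c/2)}\le\alpha\Lambda(1/\alpha)-\mu\le\frac{\sigma^2}{2(\alpha-c/3)},
$$

where the right inequality requires $\alpha>c/3$. Adding $\alpha\Omega^2/2$ and minimizing gives

$$
\mu+\Omega\sigma-\frac{\Omega^2c}{4}\le R_P(x)\le\mu+\Omega\sigma+\frac{\Omega^2c}{6}. \tag{8}
$$

Theorem 2 with $\mathcal D=\{P\}$ turns (7) and (8) into (5) and (6). ∎

Inequality (5) replaces the factor $\sqrt{-\tfrac12\ln(1-\rho)}$ of the Hoeffding constraint [7] by $\Omega/2$, at the cost of one range. Inequality (6) shows that the SOC constraint for normal weights is correct for all independent bounded weights, up to a term that does not grow with $n$.

For example, select 400 items of range one whose means are the midpoints of their intervals, and let $\rho=0.95$. In the worst case, the capacity needed beyond the mean lies between $14.77$ and $17.45$. The Hoeffding constraint reserves $24.48$, and the Cantelli constraint with $\sigma_j=1/2$ reserves $43.59$.

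Theorem 2 also identifies a nearly worst distribution when only means and supports are given.

**Corollary 2.** *Let $\mathcal P_j$ consist of all distributions on $[\underline a_j,\bar a_j]$ with mean $\hat a_j$. Let $P^*\in\mathcal D$ place each weight on the two endpoints of its interval. Then*

$$
R(x)=R_{P^*}(x),\qquad Q_{P^*}(x)\le Q(x)\le Q_{P^*}(x)+2c(x).
$$

*Proof.* By convexity of the exponential function, $P^*$ maximizes $Ee^{sa_j}$ for every $s$ and $j$. The equality follows from (1). Applying Theorem 2 to $\mathcal D$ and to $\{P^*\}$ gives the inequalities. ∎

We next show that the error in Theorem 2 cannot be removed.

**Proposition 1.** *(i) Neither Theorem 2 nor either inequality in (2) remains true if the range is multiplied by a constant $\kappa<1$.*

*(ii) Fix $\rho\in[1/2,1)$ and $\kappa<1/2$. There are independent weights in $\{0,1\}$ for which no uncertainty set has a support function within $\kappa$ of $Q$ at all binary vectors.*

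*Proof.* (i) Let $0<\kappa<\kappa'<1$. Take one item whose weight is $1$ with probability $\varepsilon:=1-\rho$ and $0$ otherwise. Then $Q(1)=0$ and

$$
I(\kappa')\le\kappa'\ln(1/\varepsilon)-\ln(1-\varepsilon).
$$

Since $\Omega^2/2\sim\ln(1/\varepsilon)$ as $\varepsilon\to0$, we have $R(1)\ge\kappa'$ for small $\varepsilon$. So $Q\ge R-\kappa$ fails. That bound would follow from the left inequality of (2) with $\kappa c$ in place of $c$, and the two inequalities of (2) are equivalent under reflection.

(ii) Let each of $n$ weights equal $0$ with probability $\rho^{1/(n-1)}$. Let $\mathbf 1$ be the all-ones vector and $e_j$ the unit vectors. Then $Q(\mathbf 1-e_j)=0$ and $Q(\mathbf 1)\ge1$. A support function $f$ is sublinear, so $(n-1)f(\mathbf 1)\le\sum_jf(\mathbf 1-e_j)$. An error of at most $\kappa$ would give $(n-1)(1-\kappa)\le n\kappa$, which fails for large $n$. ∎

## 5 Upper and lower bounds for the chance-constrained binary knapsack problem

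We now extend the approach of [12, 23], which solves ordinary BKPs repeatedly, to arbitrary independent bounded weights. Assume that $\rho>1/2$ and that each $\mathcal P_j$ is convex. This includes a single distribution, as well as any set defined by a support and conditions on expectations. Let $c>0$ be at least $\max_jc_j$, and define the weights

$$
h_j(\alpha):=\sup_{P_j\in\mathcal P_j}\alpha\ln E_{P_j}e^{a_j/\alpha},\qquad\alpha\ge0.
$$

At $\alpha=0$, the expression under the supremum is read as its limit, the essential supremum of $a_j$. These are worst-case effective bandwidths [15], and each involves only one item. In the setting of Corollary 2, the supremum is attained by $P_j^*$ and has a closed form.

For $0<\delta\le1$, let $m:=\lceil\Omega\sqrt n/(2\delta)\rceil$ and $\alpha_k:=2k\delta c/\Omega^2$. Define

$$
B_k(t):=\Big\{x\in\{0,1\}^n\ \Big|\ \sum_{j\in N}h_j(\alpha_k)x_j\le t-k\delta c\Big\},\qquad B(t):=\bigcup_{k=0}^mB_k(t).
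$$

Each $B_k(t)$ is the feasible set of an ordinary BKP. Let $C(t):=\{x\in\{0,1\}^n\mid Q(x)\le t\}$, so that $C(b)$ is the feasible set of (DCKP).

**Theorem 3.** *For every capacity $b$,*

$$
C(b-(2+\delta)c)\subseteq B(b-c)\subseteq C(b)\subseteq B(b+(1+\delta)c)\subseteq C(b+(2+\delta)c).
$$

*Proof.* Fix a binary $x$, and let

$$
g(\alpha,P):=\sum_{j\in N}x_j\,\alpha\ln E_{P_j}e^{a_j/\alpha}+\alpha\Omega^2/2.
$$

By (1), $R_P(x)=\inf_{\alpha\ge0}g(\alpha,P)$. For $\alpha>\alpha_m$, Jensen's inequality and (7) give $g(\alpha,P)>E_P[a'x]+m\delta c\ge R_P(x)$. Hence the infimum is attained in $[0,\alpha_m]$.

The function $g$ is continuous and convex in $\alpha$ on this compact interval, and it is concave in $(P_1,\dots,P_n)$. Under these conditions, Fan's minimax theorem [9] allows the minimum and supremum to be interchanged:

$$
R(x)=\min_{0\le\alpha\le\alpha_m}\Big\{\sum_{j\in N}h_j(\alpha)x_j+\alpha\Omega^2/2\Big\}.
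$$

Each $h_j$ is nonincreasing, by the monotonicity of power means. Rounding a minimizer up to the next $\alpha_k$ therefore raises the value by at most $\delta c$. Thus

$$
R(x)\ \le\ \min_{0\le k\le m}\Big\{\sum_{j\in N}h_j(\alpha_k)x_j+k\delta c\Big\}\ \le\ R(x)+\delta c. \tag{9}
$$

The four inclusions follow from (9) and $|Q(x)-R(x)|\le c$. ∎

Let LB and UB be the maxima of $p'x$ over $B(b-c)$ and $B(b+(1+\delta)c)$. Each is obtained from $m+1$ ordinary BKPs. By Theorem 3, they enclose the optimal value of (DCKP), and a solution attaining LB satisfies the chance constraint. For $n=10{,}000$, $\rho=0.99$ and $\delta=1$, each bound requires 118 ordinary BKPs. The two bounds are also close in profit.

**Theorem 4.** *Suppose that all weights lie in $[0,c]$ and that $b\ge(4+\Omega^2)c$. Then*

$$
\mathrm{LB}\ \ge\ \Big(1-\frac{16c}{b}\Big)\mathrm{UB}.
$$

*Proof.* Since $0\in B_0(b-c)$, we may assume $b\ge16c$. Let $x\in B_k(b+(1+\delta)c)$ attain UB. If $x\in B(b-c)$, there is nothing to prove. Otherwise, (9) gives $R(x)>b-2c$.

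Let $M:=\sup_PE_P[a'x]$. Because $a_j^2\le ca_j$, the variance of $a'x$ is at most $cM$ under every $P$. By (8),

$$
b-2c<M+\Omega\sqrt{cM}+\frac{\Omega^2c}{6}\le2M+\frac{5\Omega^2c}{12}.
$$

The assumption on $b$ now gives $M>b/4$. By Jensen's inequality,

$$
W:=\sum_{j\in N}h_j(\alpha_k)x_j\ge M>b/4\ge4c.
$$

Among the selected items with $h_j(\alpha_k)>0$, delete items in increasing order of $p_j/h_j(\alpha_k)$ until the deleted weight reaches $3c$. Since $h_j(\alpha_k)\le c$, the deleted weight is less than $4c$. The remaining items form a solution in $B_k(b-c)$, because $\delta\le1$. The fraction of profit lost is at most $4c/W<16c/b$. ∎

The usual Bernstein approximation loses a fraction of order $\sqrt{c/b}$ instead. To see this, take sufficiently many items with unit profits and weights uniform on $\{0,1\}$, and fix $\rho$. By (6), the optimal value is $2b-\Omega\sqrt{2b}+O(1)$. By (8), the Bernstein approximation attains the same expression with $\Omega$ replaced by the larger number $\sqrt{2\ln(1/(1-\rho))}$.

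## 6 Conclusion

We proved a two-sided normal bound for every sum of independent bounded random variables, with a sharp shift of one range. It shows that stochastic and distributionally robust chance constraints with independent weights are robust constraints up to the range of one item, at every confidence level $\rho\ge1/2$. The safety factor $\Phi^{-1}(\rho)$ and the reduction to ordinary BKPs are therefore not tied to normal weights. Theorem 3 concerns feasible sets, so it also applies when the knapsack constraint is part of a larger binary program.

Two questions remain open. In Theorem 2, the coefficient one is sharp in the bound $Q\ge R-c(x)$, but we have not determined the best coefficient in the opposite direction for $\rho\ge1/2$. It would also be useful to know which unbounded weights, other than those with normal components, admit a reformulation of the same accuracy.
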